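# A locally exact quadratic surrogate with vanishing missing information for Poisson regression, with applications to posterior sampling and variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the error of the quadratic approximation of the Poisson log likelihood can be removed by appending a few random Gaussian pseudo-observations to a weighted least squares problem. The representation is exact when the intensities lie within a small relative distance $r$ of reference values. Its fraction of missing information is $O(r)$, even for a count equal to one, and this order is optimal. For any design and log-concave prior, a Poisson posterior concentrated near the reference can then be sampled by a few draws from Gaussian linear models with the same prior, without a warm start. For a balanced design with $n$ bins, $p$ parameters and $N$ expected counts, and data drawn from the Bayesian model, $k$ draws are asymptotically exact in total variation if $p\log n=o(N^{(k+1)/(k+3)})$. For spike-and-slab priors with polynomially bounded prior odds and slab scale, we obtain a variable selection sampler that uses only Gaussian marginal likelihoods. If each candidate model has its posterior near the reference, it loses at most a factor $O(p^{O(r)})$ in spectral gap against the sampler that uses exact Poisson marginal likelihoods.

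**Keywords** Poisson regression · Reweighted least squares · Data augmentation · Bayesian Lasso · Model selection

**Mathematics Subject Classification** 62J12 · 62F15 · 65C05

## 1 Introduction

Poisson regression with identity link is the basic model of photon-limited imaging and a common model for learning from counts. Its computational tools are much less developed than those of the Gaussian linear model. For this reason Guastavino and Benvenuto (2019) replaced the Kullback–Leibler data term by the quadratic $\sum_i (Y_i-\mu_i)^2/(2(Y_i+1))$, so that variables could be selected with ordinary Lasso solvers.

Their approximation theorem concerns one bin with a large mean, and the errors accumulate over bins. For example, $\mathbb E[(Y-\mu)/(Y+1)]=((1+\mu)e^{-\mu}-1)/\mu$ is negative for every $\mu>0$. Even the Laplace approximation requires, in general, that $p^2$ be small compared with the sample size (Katsevich 2023). We ask what it costs to make a quadratic surrogate exact.

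An exact surrogate must be random, so that the likelihood is a mixture of Gaussian likelihoods. This is data augmentation (Tanner and Wong 1987). Its cost is the information that the random coefficients carry about the parameter. This *missing information* governs the autocorrelation of the Gibbs sampler (Liu et al 1994). In the exact schemes for binary regression (Albert and Chib 1993; Polson et al 2013), the missing information per observation does not decrease with the sample size. For Poisson data, Frühwirth-Schnatter and Wagner (2006) use approximate normal mixtures under the log link, and Faye et al (2025) use an asymptotically exact splitting under the identity link.

In this work we show that the cost can be made to vanish. If exactness is required within relative distance $r$ of a reference intensity, the smallest possible fraction of missing information has order $r$. No large-count assumption is needed. This has two consequences when the posterior is concentrated near the reference.

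First, for every log-concave prior, each Gaussian draw contracts relative entropy by a factor $O(r)$. For data from the Bayesian model we construct a suitable reference whenever the effective number of counts per parameter exceeds a multiple of $\log n$. In balanced designs, a bounded number of draws then suffices for $p\log n\le N^{1-c}$, for any fixed $c>0$.

Second, variable selection with a spike-and-slab prior can use closed-form Gaussian marginal likelihoods with almost no loss in mixing. Small missing information is essential to this bound, because it enters through an exponent of $p$.

The closest earlier results are of three kinds.

- Entropy contraction for augmented samplers was proved by Chen et al (2022) for the proximal sampler and by Ascolani and Zanella (2025) for probit regression. Related bounds are in Lee and Zhang (2024), Cui and Qin (2025) and Gu et al (2026). For a smooth likelihood and a nonsmooth prior accessed through Gaussian draws, the general bounds of Lee et al (2021) and Fan et al (2023) grow polynomially with the dimension.
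- For smooth, well-conditioned posteriors, coordinate Gibbs sampling needs logarithmically many sweeps (Ascolani et al 2024). See Chak and Zanella (2025) for generalized linear models, and Wang et al (2026) for sampling in the constrained Poisson linear model.
- Katsevich and Katsevich (2026) pass the dimension barrier of the Laplace approximation by polynomial transport maps, under bounds on high derivatives of the log posterior.

Our bounds require no smoothness of the prior and involve no condition number. They count Gaussian draws: for a Gaussian prior each is one linear solve, while for other priors it is the Gaussian version of the original problem.

Section 2 describes the model, and Section 3 gives the surrogate and the sampling guarantees. Section 4 treats variable selection and signal recovery. Section 5 concludes, and Section 6 contains the proofs.

## 2 Model description

Let $Y_i\sim\mathrm{Poisson}(\mu_i)$, $i=1,\dots,n$, be independent. Here $\mu=\mathbf X\beta$, the $n\times p$ matrix $\mathbf X$ is deterministic, and $\beta$ lies in $\mathscr C=\{\beta:\mathbf X\beta>0\}$. Fix reference intensities $m_i>0$, which may depend on the data, and put
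$$s_i(\beta)=(\mathbf X\beta)_i/m_i-1 .$$
Up to a constant, the log likelihood of bin $i$ is $\ell_i(s_i(\beta))$, where
$$\ell_i(s)=Y_i\log(1+s)-m_is\quad (s>-1),\qquad \ell_i(s)=-\infty\quad(s\le-1). \tag{1}$$
For a convex $\varphi:\mathbb R^p\to(-\infty,\infty]$, the posterior is
$$\pi(d\beta)\propto\exp\Big(\sum_i\ell_i(s_i(\beta))-\varphi(\beta)\Big)d\beta, \tag{2}$$
and we assume it is proper. The choice $\varphi(\beta)=\sum_j\lambda_j|\beta_j|$ gives the Bayesian weighted Lasso. Total variation penalties and convex constraints are also allowed.

A *Gaussian draw* is a sample from (2) with each $\ell_i$ replaced by a concave polynomial of degree at most two. The constraint $\mathscr C$ is not imposed in such a draw.

We use only that the $s_i$ are affine and that each $\ell_i$ has the following property.

**(H1)** The function $\ell$ is concave and, for $|s|<1$,
$$\ell(s)=c_0+c_1s-\frac w2s^2+\sum_{d\ge3}c_ds^d,\qquad w\ge0,\quad |c_d|\le w\ \ (d\ge3).$$

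For (1) this holds with $w_i=Y_i$. If $s_i$ instead denotes the deviation of a linear predictor from its reference value, (H1) also covers two other models. For the log link, $\ell(s)=Ys-me^s$ and $w=m$. For logistic regression with reference probability $P$, we have $w=P(1-P)$ and $\ell''(s)=-w((1-P)e^{-s/2}+Pe^{s/2})^{-2}$. Its modulus is at most $4w$ on the unit disc, so Cauchy's estimate gives (H1).

Throughout, $C$ denotes a universal constant that may change between occurrences, and $r_0\le1/10$ is a sufficiently small universal constant. Fix radii $0<r_i\le r_0$ and define
$$r=\max_ir_i,\qquad \mathscr B=\{\beta:|s_i(\beta)|\le r_i/4\text{ for all }i\}.$$
The localization assumption is the following.

**(H2)** $\pi(\mathscr B)\ge1-\delta$ for some $\delta\le1/4$.

Finally, the possibly singular information matrix $F$ is defined by
$$(\beta-\beta')^TF(\beta-\beta')=\|\beta-\beta'\|_F^2=\sum_iw_i\big(s_i(\beta)-s_i(\beta')\big)^2 .$$

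## 3 Randomly reweighted least squares

### 3.1 Theory

We begin with one bin and omit its index.

**Theorem 1** *Let $\ell$ satisfy (H1) and let $0<r\le r_0$. There exist $\tilde\ell\in C^2(\mathbb R)$, laws $(K_s)_{s\in\mathbb R}$ of a finite random set $\Xi$, and polynomials $Q_\Xi$ of degree at most two with $Q_\Xi''\le-w/2$, such that*
$$e^{\tilde\ell(s)}K_s(d\Xi)=e^{Q_\Xi(s)}K_0(d\Xi)\qquad(s\in\mathbb R) \tag{3}$$
*and the following properties hold.*

*(a) $\tilde\ell=\ell$ on $[-r,r]$, and $w/2\le-\tilde\ell''\le3w/2$ on $\mathbb R$.*

*(b) For all real $s,s'$,*
$$\mathrm{KL}(K_s\|K_{s'})\le Crw(s-s')^2. \tag{4}$$
*Moreover $\mathbb E_{K_s}|\Xi|\le Cwr^3$ and $|(\tilde\ell-Q_\emptyset)'(s)|\le Cwr^2$.*

*(c) For the likelihood (1), the order in (4) is optimal. Suppose $e^{\ell(s)}=\int e^{R_\xi(s)}P(d\xi)$ on $[-r,r]$, for a positive measure $P$ and polynomials $R_\xi$ of degree at most two. Put $P_s(d\xi)=e^{R_\xi(s)-\ell(s)}P(d\xi)$. If $\mathrm{KL}(P_0\|P_s)\le\varepsilon s^2$ on $[-r,r]$, then $\varepsilon\ge rw/3$.*

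Integrating (3) gives
$$e^{\ell(s)}=\mathbb E_{K_0}\,e^{Q_\Xi(s)}\qquad(|s|\le r).$$
Thus the likelihood is exactly an average of Gaussian likelihoods. By (4), the random quadratic carries only a fraction $O(r)$ of the information $w$ in the observation.

Apply Theorem 1 to each bin with radius $r_i$. Let $\tilde\pi$ be (2) with $\tilde\ell_i$ in place of $\ell_i$, let $K_\beta=\bigotimes_iK_{i,s_i(\beta)}$, and put
$$G_\Xi(d\beta)\propto\exp\Big(\sum_iQ_{i,\Xi_i}(s_i(\beta))-\varphi(\beta)\Big)d\beta .$$
By (3), $G_\Xi$ is the conditional law of $\beta$ given $\Xi$ under $\tilde\pi(d\beta)K_\beta(d\Xi)$. The sampler is
$$\beta^{(1)}\sim G_\emptyset,\qquad \Xi^{(k)}\sim K_{\beta^{(k)}},\qquad\beta^{(k+1)}\sim G_{\Xi^{(k)}} . \tag{5}$$

**Theorem 2** *Assume (H1) and (H2), with $\varphi$ convex. Then $\tilde\pi$ and all $G_\Xi$ are proper, and for every $k\ge1$,*
$$\|\mathrm{Law}(\beta^{(k)})-\pi\|_{\rm TV}\le\delta+\Big(C^kr^{k-1}\sum_iw_ir_i^4\Big)^{1/2}. \tag{6}$$
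*The same conclusion holds if $\tilde\pi$ is proper and (H2) is assumed for $\tilde\pi$ instead of $\pi$.*

The last assertion allows localization to be checked from the output of the sampler.

We next construct a reference for the identity link. For $v\in(0,\infty)^n$, let
$$S(v)=\mathbf X\big(\mathbf X^T\mathrm{diag}(v)^{-1}\mathbf X\big)^+\mathbf X^T,\qquad\Lambda(\beta)=\min_i\frac{\mu_i^2}{S(\mu)_{ii}} .$$
The entry $S(\mu)_{ii}$ is the Cramér–Rao bound for $\mu_i$, and $\Lambda(\beta)$ is an effective number of counts per parameter. It is always at least $\min_i\mu_i$, and it can be large when most counts are zero.

**Theorem 3** *Let $\mathbf X$ be arbitrary. Draw $\beta$ from a proper prior proportional to $e^{-\varphi}1_{\mathscr C}$, with $\varphi$ convex, and draw $Y$ from the identity-link model. Put $N=\mathbb E\sum_iY_i$ and $L=\log(6n/\delta)$, where $0<\delta<1$. Suppose that, for known $\Lambda\ge CL$ and $\mu_0>0$,*
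$$\mathbb P\big(\Lambda(\beta)\ge\Lambda,\ \min_i\mu_i\ge\mu_0\big)\ge1-\delta .$$
*Then $1+\lceil\log_2\log_2(2+L/\mu_0)\rceil$ weighted least squares fits give a reference for which the sampler (5), with $r_i=1024\sqrt{L/\Lambda}$, satisfies*
$$\mathbb E\,\|\mathrm{Law}(\beta^{(k)}\mid Y)-\pi(\cdot\mid Y)\|_{\rm TV}\le8\delta+\sqrt N\,(CL/\Lambda)^{(k+3)/4}. \tag{7}$$

Here and in the corollaries, the output is arbitrary if a step is undefined. That event is included in the error bound.

If $\Lambda$ is a large enough multiple of $L$, then $O(\log(2+N/\delta))$ draws give error $9\delta$. If $\Lambda\ge LN^c$ for a fixed $c>0$, then $\lceil6/c\rceil$ draws give error $8\delta+O(1/N)$.

### 3.2 Computations

We now define the objects of Theorem 1. Let $U_d$ be the Chebyshev polynomials of the second kind, and let $I_d$ be the affine function that agrees with $U_d$ at $\pm1$. For $|t|<1$, put
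$$\mathrm{sc}(dt)=\tfrac2\pi\sqrt{1-t^2}\,dt,\qquad q_t(x)=1-2tx+x^2,$$
$$V(t)=\sum_{d\ge3}c_dr^d\,\frac{U_d(t)-I_d(t)}{1-t^2},\qquad M=\sup_{|t|<1}|V(t)|,$$
$$\rho(dt)=(1-t^2)(M+V(t))\,\mathrm{sc}(dt),\qquad\Psi(x)=\int\frac{\rho(dt)}{q_t(x)} .$$
The law $K_s$ is that of a Poisson process on $(-1,1)\times(0,\infty)$ with intensity
$$e^{-u\,q_t(s/r)}\rho(dt)\,du, \tag{8}$$
whose total mass is $\Psi(s/r)$. With sums over $d\ge3$, set
$$a_0=\sum_{d\text{ even}}(d+1)c_dr^d,\qquad a_1=\tfrac12\sum_{d\text{ odd}}(d+1)c_dr^d,$$
$$Q(s)=c_0+c_1s-\frac w2s^2-\frac M4\Big(3-\frac{s^2}{r^2}\Big)+a_0+a_1\frac sr .$$
Finally,
$$\tilde\ell(s)=Q(s)+\Psi(s/r),\qquad Q_\Xi(s)=Q(s)+\Psi(0)-\sum_{(t,u)\in\Xi}u\,\big(q_t(s/r)-1\big). \tag{9}$$

The polynomial $Q$ is a small correction of the Taylor polynomial. Each point $(t,u)$ acts as a Gaussian observation of $s$ with value $rt$ and precision $2u/r^2$. For (1), $M=\frac83Yr^3(1+O(r))$, so there are $O(r^3)$ pseudo-observations per count.

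Representing an exponential through a Poisson process, after adding a constant for positivity, is a known device (Beskos et al 2006; Zhang and De Sa 2019). The additional ingredient here is that the Taylor remainder, modulo quadratics, is exactly a positive Gaussian mixture of size $O(wr^3)$.

**Algorithm 1** Randomly reweighted least squares

1. Input the data, the references $m_i$, the radii $r_i$ and the number of draws $k$.
2. Draw $\beta\sim G_\emptyset$.
3. In each bin, put $x=s_i(\beta)/r_i$ and generate $\mathrm{Poisson}(2M_i)$ independent points $t\sim\mathrm{sc}$.
4. Keep each point with probability $(1-t^2)(M_i+V_i(t))/(2M_iq_t(x))$. Attach to it an exponential variable $u$ of rate $q_t(x)$. The retained pairs form $\Xi_i$.
5. Draw $\beta\sim G_\Xi$.
6. Perform steps 3–5 a total of $k-1$ times and output $\beta$.

Exact invariance of $\pi$ can be obtained by a Metropolis test in step 5, based on the ratio of the values of $\exp\sum_i(\ell_i-\tilde\ell_i)$. The test always accepts when both points satisfy $|s_i|\le r_i$ for all $i$. Our bounds concern the algorithm without this test.

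## 4 Applications

### 4.1 Statistical learning application

Call a sequence of problems *balanced* if the ordinary leverages of $\mathbf X$ are $O(p/n)$ and, with prior probability at least $1-1/n$, all intensities are within a constant factor of $N/n$.

**Corollary 1** *Consider a balanced sequence of Bayesian identity-link models with log-concave priors, with $n\to\infty$. Take the ordinary least squares fit as reference, and let each $r_i$ be a sufficiently large constant multiple of $\sqrt{p\log n/N}$. For fixed $k$, the expected total variation error of $\beta^{(k)}$ tends to zero if*
$$p\log n=o\big(N^{(k+1)/(k+3)}\big).$$

Up to the logarithm, one draw reaches the Laplace range $p\ll N^{1/2}$, two draws reach $N^{3/5}$, and three reach $N^{2/3}$. For a Gaussian prior the whole procedure consists of $k+1$ least squares solves.

We turn to variable selection. Let $\Gamma$ be a family of at least two subsets of $\{1,\dots,p\}$, with prior weights $\omega(\gamma)>0$. Given $\gamma$, the coefficients in $\gamma$ are independent $N(0,\tau^2)$ and the others are zero. Define $\pi$, $\tilde\pi$ and $G_\Xi$ on pairs $(\gamma,\beta)$ using this prior.

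For a law $P$ on $\Gamma$, the add–delete Metropolis step flips a uniformly chosen index and accepts with probability $\min(1,P(\gamma')/P(\gamma))$. Proposals outside $\Gamma$ are rejected. Write $\mathrm{gap}(P)$ for its spectral gap. For any stationary reversible chain $(Z_0,Z_1)$, we define the gap as the infimum of $\mathbb E(f(Z_0)-f(Z_1))^2/(2\,\mathrm{Var}f)$.

With $P=\pi$ this step requires Poisson marginal likelihoods. We use instead the transition
$$\Xi\sim K_\beta,\qquad\text{one add–delete step for }G_\Xi(\gamma),\qquad\beta\sim G_\Xi(\cdot\mid\gamma). \tag{10}$$
All its marginal likelihoods are Gaussian integrals. Define
$$A=\max_{|\gamma\triangle\gamma'|=1}\Big|\log\frac{\omega(\gamma)}{\omega(\gamma')}\Big|+\log\big(1+\tau^2\max_jF_{jj}\big).$$

**Theorem 4** *Under (H1), for every design and data set, the chain (10) is reversible for $\tilde\pi$ and has spectral gap at least*
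$$C^{-1}e^{-CrA}\,\mathrm{gap}(\tilde\pi). \tag{11}$$
*If also $\pi(\mathscr B\mid\gamma)\ge1-\delta\ge3/4$ for every $\gamma\in\Gamma$, then $\|\tilde\pi-\pi\|_{\rm TV}\le\delta$, and (11) holds with $\mathrm{gap}(\pi)$ in place of $\mathrm{gap}(\tilde\pi)$.*

If the prior odds of neighbouring models and the quantities $\tau^2F_{jj}$ are polynomially bounded in $p$, then $A=O(\log p)$. The loss is then $O(p^{O(r)})$, which is bounded when $r\log p=O(1)$. The additional assumption requires every candidate model to fit close to the reference. It is intended for selection among weak effects, with the strong effects included in all models.

### 4.2 Sparse signal recovery application

In denoising and deblurring, $\mathbf X$ is a blur composed with a wavelet synthesis operator. It may be singular, and $p$ may exceed $n$. With the reference $m_i=Y_i$, the Taylor polynomial of $-\ell_i$ is $(Y_i-\mu_i)^2/(2Y_i)$. This is the surrogate of Guastavino and Benvenuto (2019), with $Y_i$ in place of $Y_i+1$.

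**Corollary 2** *Consider the Bayesian identity-link model with any design and any log-concave prior. Suppose that $\min_i\mu_i\ge\Lambda\ge CL$ with prior probability at least $1-\delta$, where $L=\log(6n/\delta)$. With $m_i=Y_i$ and $r_i=12\sqrt{L/Y_i}$,*
$$\mathbb E\,\|\mathrm{Law}(\beta^{(k)}\mid Y)-\pi(\cdot\mid Y)\|_{\rm TV}\le8\delta+\sqrt{nL}\,(CL/\Lambda)^{(k+1)/4}.$$

Thus, above a logarithmic count level, the Bayesian Poisson Lasso reduces to $O(L)$ draws from reweighted Gaussian Bayesian Lasso posteriors. The bound does not depend on the operator, the number of coefficients or the dynamic range of the image.

## 5 Conclusions

A quadratic surrogate of the Poisson likelihood can be made exact near a reference, at a cost in missing information proportional to the radius. For localized posteriors this reduces Poisson inference to a few Gaussian problems under log-concave priors, and nearly preserves mixing under spike-and-slab priors.

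The results do not cover posteriors that leave some intensity uncertain by a large factor. Theorem 3 and the corollaries average over data from the Bayesian model, whereas Theorems 2 and 4 hold for fixed data. We have not optimized the constants, and we report no numerical experiments.

## 6 Appendix: proofs

We use three standard facts.

**(F1)** A measure $\nu$ with log-concave density satisfies $\nu(\theta E+(1-\theta)E')\ge\nu(E)^\theta\nu(E')^{1-\theta}$. Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F2)** Let $P$ have density $e^{-W}$ on a Euclidean space, with $W(z)-|z|^2/4$ convex and possibly infinite. The transport and logarithmic Sobolev inequalities (Bobkov and Ledoux 2000) give
$$\mathcal W_2^2(\nu,P)\le4\,\mathrm{KL}(\nu\|P),\qquad\mathrm{KL}(\nu\|P)\le\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{dP}\Big|^2 .$$
The first holds for every probability law $\nu$. We use the second only for Lipschitz log ratios.

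**(F3)** For independent $Z_l\sim\mathrm{Poisson}(\theta_l)$, Bernstein's inequality states that, with probability at least $1-2e^{-x}$,
$$\Big|\sum_lb_l(Z_l-\theta_l)\Big|\le\Big(2x\sum_lb_l^2\theta_l\Big)^{1/2}+\frac x3\max_l|b_l| .$$

*Proof of Theorem 1.* We have $|U_d|\le d+1$ on $[-1,1]$. The error formula for linear interpolation and Markov's polynomial inequality give
$$\frac{|U_d(t)-I_d(t)|}{1-t^2}\le\tfrac12\max_{[-1,1]}|U_d''|\le d^5 .$$
Hence the series for $V$ converges uniformly, and
$$M\le Cwr^3,\qquad0\le\rho(dt)\le2M(1-t^2)\,\mathrm{sc}(dt). \tag{12}$$

The $U_d$ are orthonormal for $\mathrm{sc}$, and $1/q_t(x)=\sum_dU_d(t)x^d$ for $|x|<1$. Therefore
$$\int\frac{U_d(t)}{q_t(x)}\,\mathrm{sc}(dt)=x^d\qquad(|x|<1).$$
Now $1-t^2=(3-U_2)/4$. Also $I_d=(d+1)U_0$ for even $d$, and $I_d=(d+1)U_1/2$ for odd $d$. It follows that
$$\Psi(x)=\frac M4(3-x^2)+\sum_{d\ge3}c_dr^dx^d-a_0-a_1x\qquad(|x|<1).$$
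By (9), $\tilde\ell=\ell$ on $(-r,r)$.

For bounds on the whole line, write $q=q_t(x)=(x-t)^2+1-t^2$. Then $q\ge1-t^2$ and $|\partial_xq|\le2\sqrt q$, so
$$|\partial_xq^{-1}|\le2q^{-3/2},\qquad|\partial_x^2q^{-1}|\le6q^{-2}.$$
The integrals of $(1-t^2)^{-1/2}$ and $(1-t^2)^{-1}$ against $\mathrm{sc}$ are $4/\pi$ and $2$. By (12) and dominated convergence, $\Psi\in C^2(\mathbb R)$ and
$$0\le\Psi\le2M,\qquad|\Psi'|\le6M,\qquad|\Psi''|\le24M. \tag{13}$$
Thus $|\tilde\ell''+w|\le25M/r^2\le w/2$ when $r_0$ is small. With continuity at $\pm r$, this proves (a). Similarly, $Q_\Xi''\le-w+M/(2r^2)\le-w/2$.

Since $q_t(0)=1$, the likelihood ratio of the Poisson processes (8) is
$$\frac{dK_s}{dK_0}(\Xi)=e^{\Psi(0)-\Psi(s/r)}\prod_{(t,u)\in\Xi}e^{-u(q_t(s/r)-1)} ,$$
which is (3). The last two bounds in (b) follow from (12) and (13).

To prove (4), put $q=q_t(s/r)$ and $q'=q_t(s'/r)$. The entropy formula for Poisson processes gives
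$$\mathrm{KL}(K_s\|K_{s'})=\iint\big[u(q'-q)e^{-uq}-e^{-uq}+e^{-uq'}\big]du\,\rho(dt)=\int\frac{(q'-q)^2}{q^2q'}\,\rho(dt).$$
The function $\sqrt{q_t}$ is 1-Lipschitz, so $(q'-q)^2\le2(q+q')(s-s')^2/r^2$. The last integrand is therefore at most $4(s-s')^2/(r^2(1-t^2)^2)$. By (12), the integral is at most $16M(s-s')^2/r^2$, which proves (4).

For (c), write
$$D(s)=\mathrm{KL}(P_0\|P_s)=\ell(s)-\ell(0)-\mathbb E_{P_0}[R_\xi(s)-R_\xi(0)].$$
Finiteness at $s=\pm r$ makes the linear and quadratic coefficients of $R_\xi$ integrable. Hence $D-\ell$ is a polynomial of degree at most two. Since $\ell'''\ge3w/2$ on $[-r,r]$, the third difference with step $2r/3$ satisfies
$$\tfrac49wr^3\le D(r)-3D(r/3)+3D(-r/3)-D(-r)\le\tfrac43\varepsilon r^2 .$$
The upper bound uses $0\le D(s)\le\varepsilon s^2$. Thus $\varepsilon\ge rw/3$. ∎

The next lemma transfers localization between $\pi$ and $\tilde\pi$. It adapts the dilation argument of Borell (1974). Put $g(\beta)=\max_i|s_i(\beta)|/r_i$ and $\mathscr B'=\{g\le1\}$, so that $\mathscr B=\{g\le1/4\}$.

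**Lemma 1** *Let $\nu$ have a log-concave density, not necessarily integrable. Suppose $0<\nu(\mathscr B')<\infty$ and $\nu(\mathscr B)\ge(1-\delta)\nu(\mathscr B')$, with $\delta\le1/4$. Then $\nu(g>1)\le\delta\,\nu(\mathscr B)$.*

*Proof.* Put $\eta=\delta/(1-\delta)\le1/3$, so that $\nu(\mathscr B'\setminus\mathscr B)\le\eta\,\nu(\mathscr B)$. For $j\ge0$, let
$$E_j=\{(3/2)^j<g\le(3/2)^{j+1}\},\qquad\theta_j=\tfrac12(2/3)^j .$$
The function $g$ is a norm of an affine map. The triangle inequality therefore gives $\theta_jE_j+(1-\theta_j)\mathscr B\subset\mathscr B'\setminus\mathscr B$. By (F1),
$$\nu(E_j)\le\eta^{1/\theta_j}\nu(\mathscr B)\le\eta^{2+j}\nu(\mathscr B).$$
The sum of the factors $\eta^{2+j}$ is at most $\eta/2\le\delta$. ∎

**Lemma 2** *Assume (H1), with $\varphi$ convex and $\tilde\pi$ proper. For a probability law $\nu$, write $\nu K=\int K_\beta\,\nu(d\beta)$. Then*
$$\mathrm{KL}(\nu K\|\tilde\pi K)\le Cr\,\mathrm{KL}(\nu\|\tilde\pi), \tag{14}$$
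$$\mathrm{KL}(G_\emptyset\|\tilde\pi)\le C\sum_iw_ir_i^4. \tag{15}$$
*Under $\tilde\pi(d\beta)K_\beta(d\Xi)$, every square integrable $f$ satisfies*
$$\mathrm{Var}\,\mathbb E[f(\beta)\mid\Xi]\le Cr\,\mathrm{Var}f(\beta). \tag{16}$$

*Proof.* Let $z=F^{1/2}\beta$, regarded as a point in the range of $F$. By Theorem 1(a), the density of $\tilde\pi$ is $e^{-|z|^2/4}$ times a log-concave function. By (F1), its image $\tilde\pi_z$ satisfies the hypothesis of (F2).

Summing (4) over bins gives
$$\mathrm{KL}(K_\beta\|K_{\beta'})\le Cr\|\beta-\beta'\|_F^2 . \tag{17}$$
In particular, $K_\beta$ depends only on $z$. Joint convexity of relative entropy, (F2) and data processing now give
$$\mathrm{KL}(\nu K\|\tilde\pi K)\le Cr\,\mathcal W_2^2(\nu_z,\tilde\pi_z)\le4Cr\,\mathrm{KL}(\nu\|\tilde\pi).$$
This proves (14).

Up to a constant, $\log(dG_\emptyset/d\tilde\pi)=-\sum_i\Psi_i(s_i/r_i)$, and bins with $w_i=0$ contribute nothing. This is a bounded function of $z$. By Theorem 1(b) and Cauchy–Schwarz, its squared Lipschitz constant is at most $C\sum_iw_ir_i^4$. The second inequality in (F2) gives (15).

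For bounded centred $f$, apply (14) to $\nu=(1+\epsilon f)\tilde\pi$. The density of $\nu K$ with respect to $\tilde\pi K$ is $1+\epsilon\,\mathbb E[f\mid\Xi]$. Comparing terms of order $\epsilon^2$ gives (16), and approximation in $L^2$ removes the boundedness assumption. ∎

*Proof of Theorem 2.* The unnormalized densities of $\pi$ and $\tilde\pi$ are log-concave and coincide on $\mathscr B'$. Under either form of (H2), Lemma 1 applies to both. Hence both are proper, give mass at least $1-\delta$ to $\mathscr B'$, and have the same conditional law there. It follows that $\|\pi-\tilde\pi\|_{\rm TV}\le\delta$.

Each $Q_{i,\Xi_i}-\tilde\ell_i$ is bounded above, so every $G_\Xi$ is proper. The kernel $\Xi\mapsto G_\Xi$ maps $\tilde\pi K$ to $\tilde\pi$. By (14), (15) and data processing,
$$\mathrm{KL}(\mathrm{Law}(\beta^{(k)})\|\tilde\pi)\le(Cr)^{k-1}\,C\sum_iw_ir_i^4 .$$
Pinsker's inequality gives (6). ∎

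**Lemma 3** *Fix $\beta$ with $\Lambda(\beta)\ge\Lambda\ge72L$ and $\min_i\mu_i\ge\mu_0$, where $L=\log(6n/\delta)$. Put $J=\lceil\log_2\log_2(2+L/\mu_0)\rceil$. A randomized procedure using $J+1$ weighted least squares fits returns $m$ such that, with probability at least $1-\delta$,*
$$|m_i-\mu_i|\le128\,\mu_i\sqrt{L/\Lambda}\qquad\text{for all }i.$$

*Proof.* Let $x_i^T$ be row $i$ of $\mathbf X$. The Gauss–Markov theorem gives
$$S(v)_{ii}=\min\Big\{\sum_lc_l^2v_l:\mathbf X^Tc=x_i\Big\}.$$
Thus $S(v)_{ii}$ is increasing in $v$, homogeneous of degree one, and at most $v_i$.

Put $\eta_j=2^{-j-1}$, $L_j=L+j$ and $b_j=8\cdot4^jL$, so that $L_j/\eta_j\le b_j/4$. Split the counts multinomially into $Y',Y^{(J)},\dots,Y^{(0)}$ with probabilities $\eta_J,\eta_J,\dots,\eta_0$. These are independent Poisson vectors.

Start from $v_i=2Y_i'/\eta_J+b_J$. For $j=J,\dots,0$, compute
$$m=S(v)\,\mathrm{diag}(v)^{-1}Y^{(j)}/\eta_j,\qquad e_i=\sqrt{b_jS(v)_{ii}},$$
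and replace $v_i$ by $\min(v_i,m_i+2e_i)$. Return the last $m$.

We claim that, outside the failure events below, at the start of round $j$ we have
$$\mu\le v,\qquad b_jS(v)_{ii}\le v_i^2\quad\text{for all }i. \tag{18}$$
By (F3), initially $\mu_i\le v_i\le4\mu_i+2b_J$ for all $i$, except with probability $2ne^{-L_J}$. Since $v_i\ge b_J$, (18) holds in round $J$.

Suppose (18) holds in round $j$, and condition on the past. Then $m_i$ has mean $\mu_i$ and variance at most $S(v)_{ii}/\eta_j$. Since $|S_{il}|\le\sqrt{S_{ii}S_{ll}}$, its coefficients have modulus at most $\sqrt{S(v)_{ii}/b_j}/\eta_j$. By (F3), $|m_i-\mu_i|\le e_i$ for all $i$, except with probability $2ne^{-L_j}$.

On this event, each updated $v_i$ is at least $\mu_i$, and it is either unchanged or at least $e_i$. Since $v$ only decreases, monotonicity of $S(v)_{ii}$ preserves (18). The failure probabilities sum to at most $6ne^{-L}=\delta$.

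Let $\kappa_j=\max_iv_i/\mu_i$ at the start of round $j$. Then $e_i\le\mu_i\sqrt{b_j\kappa_j/\Lambda}$, and hence
$$\kappa_{j-1}\le1+3\sqrt{b_j\kappa_j/\Lambda}\le2^{j+1}\sqrt{\kappa_j}.$$
Initially $\kappa_J\le16\cdot4^J(1+L/\mu_0)$. Therefore
$$\log_2\kappa_0\le\sum_{j\ge1}(j+1)2^{1-j}+2^{-J}\log_2\kappa_J\le6+5 .$$
In the last round, $e_i\le\mu_i\sqrt{2^{14}L/\Lambda}$, as required. ∎

*Proof of Theorem 3.* Use the reference of Lemma 3. When $\Lambda/L$ exceeds a sufficiently large constant, $r\le r_0$, and the conclusion of that lemma implies $|\mu_i/m_i-1|\le r/4$. Hence $\mathbb P(\beta\notin\mathscr B)\le2\delta$, where $\mathscr B$ is taken to be empty if no positive reference is produced.

Given $Y$, the reference is independent of $\beta$. Thus $\delta_*=\pi(\mathscr B^c\mid Y)$ satisfies $\mathbb E\delta_*\le2\delta$. If $\delta_*\le1/4$, Theorem 2 applies. Otherwise the error is at most $1\le4\delta_*$. In both cases, the error given $Y$ and the reference is at most
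$$4\delta_*+\Big(C^kr^{k-1}\sum_iY_ir_i^4\Big)^{1/2}. \tag{19}$$
Convexity of total variation and the bound $\mathbb E(\sum_iY_i)^{1/2}\le\sqrt N$ give (7). ∎

*Proof of Corollary 1.* All entries of the least squares projection matrix are $O(p/n)$, as are the sums of squares of its rows. By (F3), with probability $1-O(1/n)$ the fitted values have relative error $O(\sqrt{p\log n/N}+p\log n/N)$. Thus (19) applies with $\mathbb E\delta_*=O(1/n)$. Its second term has expectation $O(\sqrt N(p\log n/N)^{(k+3)/4})$, which tends to zero. ∎

*Proof of Corollary 2.* With probability at least $1-2\delta$, all bins satisfy $\mu_i\ge\Lambda$ and $|Y_i-\mu_i|\le2\sqrt{\mu_iL}$. Then $Y_i\ge\mu_i/2$ and $|\mu_i/Y_i-1|\le3\sqrt{L/Y_i}=r_i/4$.

Set $\delta_*=1$ if $\min_iY_i<\Lambda/2$, and bound the error by one in that case. We still have $\mathbb E\delta_*\le2\delta$. In the remaining case use (19), with $r^2\le CL/\Lambda$ and $\sum_iY_ir_i^4\le144\,nLr^2$. ∎

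For the last theorem, let $P_\gamma$ be the law of $\Xi$ given $\gamma$ under $\tilde\pi(d\gamma,d\beta)K_\beta(d\Xi)$.

**Lemma 4** *If $\gamma,\gamma'\in\Gamma$ differ by one index, then*
$$\int\min\{\tilde\pi(\gamma)\,dP_\gamma,\ \tilde\pi(\gamma')\,dP_{\gamma'}\}\ge C^{-1}e^{-CrA}\min\{\tilde\pi(\gamma),\tilde\pi(\gamma')\}.$$

*Proof.* Write the two models as $\gamma_-$ and $\gamma_+=\gamma_-\cup\{j\}$, and put $b=|\log(\tilde\pi(\gamma)/\tilde\pi(\gamma'))|$. Equip $\mathbb R^{\gamma_+}$ with the inner product given by $H=F_{\gamma_+\gamma_+}+\tau^{-2}I$. The density $e^{-W}$ of $\tilde\pi(\cdot\mid\gamma_+)$ satisfies $H/2\preceq\nabla^2W\preceq3H/2$.

Let $\sigma^2=(H^{-1})_{jj}$, and let $h$ be column $j$ of $H^{-1}$ divided by $\sigma$. Then $h$ is a unit vector orthogonal to $\{\beta_j=0\}$. Write $\beta=\xi+ah$, where $\xi_j=0$ and $a=\beta_j/\sigma$. Let $\nu_a$ be the conditional law of $\xi$ given $a$. In particular, $\nu_0=\tilde\pi(\cdot\mid\gamma_-)$.

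The gradient of $\log(d\nu_a/d\nu_0)$ has norm at most $3|a|/2$. By (F2), $\mathcal W_2^2(\nu_a,\nu_0)\le9a^2$. Adding the orthogonal component $ah$, we can couple the two model posteriors so that
$$\mathbb E\|\beta-\beta'\|_F^2\le10\,\mathbb Ea^2. \tag{20}$$

Let $e^{-v}$ be the density of $a$. By (F1), $v''\ge1/2$, while $v''=\mathbb E[\partial_a^2W\mid a]-\mathrm{Var}(\partial_aW\mid a)\le3/2$. Let $a_*$ be the mode. The upper bound gives $e^{-v(a_*)}\le1$. The lower bound then gives $v(0)\ge a_*^2/4$ and, by integration by parts, $\mathbb E(a-a_*)^2\le2$. Hence $\mathbb Ea^2\le8v(0)+4$.

Evaluating the density of $\beta_j$ at zero gives the Savage–Dickey identity
$$\frac{\tilde\pi(\gamma_-)}{\tilde\pi(\gamma_+)}=\frac{\omega(\gamma_-)}{\omega(\gamma_+)}\,\sqrt{2\pi}\,\frac\tau\sigma\,e^{-v(0)} .$$
Since $\sigma^{-2}\le H_{jj}$, we obtain $\mathbb Ea^2\le C(1+A+b)$.

Label the models so that $\tilde\pi(\gamma)\le\tilde\pi(\gamma')$. By (17), (20) and joint convexity,
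$$D:=\mathrm{KL}(P_\gamma\|P_{\gamma'})\le Cr(1+A+b).$$
Put $Z=\log(dP_\gamma/dP_{\gamma'})$. Under $P_\gamma$ we have $\mathbb EZ_-\le\mathbb Ee^{-Z}\le1$, so $\mathbb EZ_+\le D+1$. By Markov's inequality, $Z\le2D+2$ with probability at least $1/2$.

The integral in the statement therefore equals
$$\tilde\pi(\gamma)\,\mathbb E_{P_\gamma}\min(1,e^{b-Z})\ge\tfrac12\tilde\pi(\gamma)\min(1,e^{b-2D-2}).$$
For small $r_0$, we have $2D\le b+Cr(1+A)$, which proves the lemma. ∎

*Proof of Theorem 4.* The first and last steps of (10) are adjoint conditional draws, and the middle step is reversible for the law of $(\gamma,\Xi)$. Hence (10) is reversible for $\tilde\pi$.

Consider a stationary transition $(\gamma_0,\beta_0),\Xi,(\gamma_1,\beta_1)$. For square integrable $f$, put $\hat f=\mathbb E[f\mid\gamma,\Xi]$ and $\bar f=\mathbb E[f\mid\gamma]$. Given $(\gamma_0,\Xi,\gamma_1)$, the vectors $\beta_0$ and $\beta_1$ are independent, with laws $G_\Xi(\cdot\mid\gamma_0)$ and $G_\Xi(\cdot\mid\gamma_1)$. The Dirichlet form is thus
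$$\mathcal E=\mathbb E(f-\hat f)^2+\tfrac12\mathbb E\big(\hat f(\gamma_0,\Xi)-\hat f(\gamma_1,\Xi)\big)^2 .$$

Apply (16) within each model. For small $r_0$, it gives $\mathbb E(\hat f-\bar f)^2\le\frac12\mathbb E(f-\bar f)^2$. By orthogonality,
$$\mathbb E(f-\bar f)^2\le2\mathcal E,\qquad\mathbb E(\hat f-\bar f)^2\le\mathcal E .$$
Consequently $\mathbb E(\bar f(\gamma_0)-\bar f(\gamma_1))^2\le12\mathcal E$.

For neighbouring models, $\mathbb P(\gamma_0=\gamma,\gamma_1=\gamma')$ is $1/p$ times the integral in Lemma 4. The corresponding probability for the add–delete chain of $\tilde\pi$ is $\min\{\tilde\pi(\gamma),\tilde\pi(\gamma')\}/p$. Therefore
$$C^{-1}e^{-CrA}\,\mathrm{gap}(\tilde\pi)\,\mathrm{Var}\bar f\le6\mathcal E .$$
Since $\mathrm{Var}f\le2\mathcal E+\mathrm{Var}\bar f$ and $\mathrm{gap}(\tilde\pi)\le2$, this proves (11).

Under the additional assumption, apply Lemma 1 within each model. The unnormalized masses of that model under $\pi$ and $\tilde\pi$ both lie between $1$ and $1+\delta$ times their common mass on $\mathscr B'$. Summing over models gives $\|\pi-\tilde\pi\|_{\rm TV}\le\delta$, as in Theorem 2.

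Moreover, $\tilde\pi(\gamma)/\pi(\gamma)$ lies between $(1+\delta)^{-2}$ and $(1+\delta)^2$. The variances and Dirichlet forms of the two add–delete chains are therefore within universal factors of each other, and so are their gaps. ∎
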